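\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Gaussian Relay Channel Capacity to Within $\log_2(25/9)$ Bits: The Exact Worst-Case Cut-Set Gap of Phase-Blind and Block-Markov Linear Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Amplify-and-forward relaying is known to come within 2 bits/sec/Hz of the cut-set bound of the three-node full-duplex Gaussian relay channel. We show that switching the relay on and off, with a duty cycle and powers matched to the link strengths, lowers this gap to $\log_2(25/9)\approx1.474$ bits. We then prove that this constant is the best possible for two classes of time-varying linear relays with memory: those that do not know the phase between the direct and relayed paths, and those that know it but operate in block-Markov fashion. For both classes, the optimal rate is found in closed form at high signal-to-noise ratio, and the worst-case gap to the capacity itself lies between 1.388 and 1.474 bits.
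\end{abstract}

\section{Introduction}
The capacity of the Gaussian relay channel is not known in general, and relaying schemes are often judged by their largest distance from the cut-set bound of Cover and El Gamal \cite{CE79}. In \cite{ADT11}, Avestimehr, Diggavi and Tse show that this distance is at most $1$ bit/sec/Hz for the better of decode-and-forward (DF) relaying and direct transmission.

In \cite{CCL10}, Chang, Chung and Lee obtain the same guarantee for compress-and-forward (CF) relaying. They also prove that a relay with no coding ability loses at most $2$ bits. Their relay is silent when it hears the source less well than the destination does, and otherwise performs amplify-and-forward (AF) relaying at full power. Neither transmitter needs to know any channel phase. Constant gaps were later obtained for correlated noises \cite{ZY11} and for multiple antennas \cite{JK15}, using relays that decode or compress. We know of no published improvement of the $2$ bits for AF. This leaves open whether the extra bit is due to the particular scheme or to the kind of relay.

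A converse has to cover general linear relaying, which El Gamal, Mohseni and Zahedi formulate in \cite{EMZ06} as a sequence of nonconvex matrix problems. They solve it when the destination receives the source and the relay in separate bands. For a shared band, time-invariant relay filters are designed numerically in \cite{KSL11}, and the best noncausal time-invariant filter is characterized in \cite{SK11}. All three works assume that the phases are known.

In this paper, we solve the shared-band problem at high signal-to-noise ratio (SNR) for two classes of linear relays, each containing the relay of \cite{CCL10}. A \emph{phase-blind} relay applies any strictly causal linear map chosen from the link strengths alone. A \emph{block-Markov} relay knows the whole channel and, with the timing of DF and CF, sends in each block an arbitrary linear function of the previous received block. The source and the destination are unrestricted.

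We first show that an on--off AF scheme, which belongs to both classes, is within $\log_2(25/9)\approx1.474$ bits of the cut-set bound on every channel. Time-sharing of AF is an old idea \cite{EMZ06,AT06}. Our main result is a converse, which says that at high SNR no relay in either class does better than this scheme. It follows that $\log_2(25/9)$ is the exact worst-case gap of both classes. Against the noncoherent cut-set bound, the exact gap is $2\log_2\varphi\approx1.388$ bits, where $\varphi=(1+\sqrt5)/2$. We do not determine the worst-case gap to the capacity itself, but we prove that it lies between these two numbers. Thus neither class can offer the $1$-bit guarantee of DF and CF. Finally, if the AF gain is constant in time, we show that $2$ bits cannot be improved by any choice of the gain or of the code, even against the capacity.

Section \ref{Sec:Model} describes the channel and the classes of relays. The on--off scheme is analyzed in Section \ref{Sec:Ach}, and the converse is proved in Section \ref{Sec:Conv}. Section \ref{Sec:Gaps} exhibits the worst channels.

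\section{Gaussian Relay Channel with a Linear Relay}\label{Sec:Model}
The relay is full-duplex, and it and the destination observe
\begin{align*}
Y_2&=h_{21}X_1+Z_2,\\
Y_3&=h_{31}X_1+h_{32}X_2+Z_3.
\end{align*}
The gains are nonzero complex constants, the noises are independent white $\mathcal{CN}(0,1)$ processes, and $X_1,X_2$ have average powers at most $P_1,P_2$. Following \cite{CCL10}, put
\[
a\triangleq|h_{31}|^2P_1,\quad b\triangleq|h_{32}|^2P_2,\quad c\triangleq|h_{21}|^2P_1 .
\]
Scaling the inputs to unit power and rotating $X_1$ and $Y_3$ gives
\begin{align}
Y_2&=\sqrt c\,X_1+Z_2,\\
Y_3&=\sqrt a\,e^{j\theta}X_1+\sqrt b\,X_2+Z_3,
\end{align}
where $\theta=\angle h_{31}-\angle h_{32}-\angle h_{21}$. We use this form throughout.

By \cite{CE79} (see also \cite{KGG05}), the capacity $C$ is at most the cut-set bound $C^+=\log_2(1+S^+)$, where
\begin{equation}
S^+=\max_{0\le\rho\le1}\min\big\{(1-\rho^2)(a+c),\,a+b+2\rho\sqrt{ab}\big\}.\label{Eqn:Splus}
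\end{equation}
For every $\rho\in[0,1]$, it is at least the DF rate $\log_2(1+S_{DF}(\rho))$, where
\begin{equation}
S_{DF}(\rho)=\min\big\{(1-\rho^2)c,\,a+b+2\rho\sqrt{ab}\big\}.\label{Eqn:DF}
\end{equation}
Fixing $\rho=0$ in (\ref{Eqn:Splus}) gives the noncoherent cut-set bound
\begin{equation}
C^0=\log_2(1+S^0),\qquad S^0=a+\min\{b,c\},
\end{equation}
which is the benchmark under phase fading \cite{KGG05}.

A linear relay for $n$ channel uses is an $n\times n$ matrix $D$, with $\mathbf X_2=D\mathbf Y_2$. If $K\triangleq\sqrt b\,D$, then
\begin{equation}
\mathbf Y_3=\big(\sqrt a\,e^{j\theta}I+\sqrt c\,K\big)\mathbf X_1+K\mathbf Z_2+\mathbf Z_3,\label{Eqn:Vector}
\end{equation}
and the total noise has covariance $N\triangleq I+KK^\dag$. With $\Sigma\triangleq\mathbb E[\mathbf X_1\mathbf X_1^\dag]$ for a uniform message, the power constraints read
\begin{equation}
\tr\Sigma\le n,\qquad \tr\big(D(c\Sigma+I)D^\dag\big)\le n.\label{Eqn:Power}
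\end{equation}
A sequence of relays $(D_n)$ \emph{supports} the rate $R$ at $\theta$ if (\ref{Eqn:Vector}) admits codes with $\lceil2^{nR}\rceil$ messages that satisfy (\ref{Eqn:Power}) and have vanishing average error probability. The codes may depend on $a,b,c,\theta$ and $D_n$, and the relays may always depend on $a,b,c$. We consider the supremum of the supported rates in four settings.
\begin{itemize}
\item \emph{Phase-blind}, $C_{PB}$. The matrices $D_n$ are strictly lower triangular, and a single sequence must support $R$ at every $\theta$.
\item \emph{Block-Markov}, $C_{BM}$. Time is divided into consecutive blocks of arbitrary lengths, $k(i)$ is the index of the block containing time $i$, and $D_{il}=0$ unless $k(i)=k(l)+1$. The blocks and the matrix may depend on $\theta$.
\item \emph{One-tap AF}, $C_{AF}$. This is the block-Markov setting with blocks of length one, so that $X_{2,i}=d_iY_{2,i-1}$.
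\item \emph{Fixed-gain AF}, $C_{FG}$. In addition, all the $d_i$ are equal.
\end{itemize}
Knowledge of the phase is of no use to a block-Markov relay.

\begin{lemma}\label{Lem:Gauge}
A sequence of block-Markov relays that supports $R$ at one phase supports it at every phase. Hence
\[
C_{FG}\le C_{AF}\le C_{BM}\le C_{PB}.
\]
\end{lemma}
\begin{IEEEproof}
Take a code for the phase $\theta_0$, and let the actual phase be $\theta$. Put $\omega=\theta_0-\theta$ and $T=\diag(e^{jk(1)\omega},\dots,e^{jk(n)\omega})$. Then $T^\dag KT=e^{-j\omega}K$, so $T$ commutes with $KK^\dag$ and $K^\dag K$. Let the source send $T\mathbf X_1$ and the destination compute $e^{j\omega}T^\dag\mathbf Y_3$. The powers in (\ref{Eqn:Power}) and the noise covariance are unchanged, and the channel matrix becomes $\sqrt a\,e^{j\theta_0}I+\sqrt c\,K$.
\end{IEEEproof}

\section{Gaussian Relay Channel Capacity to Within $\log_2(25/9)$ Bits: On--Off AF Relaying Scheme}\label{Sec:Ach}
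An AF relay creates a channel with two taps $H_0,H_1$ \cite{KGG05,CCL10}. By Jensen's formula, the average of $\log_2|H_0+H_1e^{jw}|^2$ over $w$ is $\log_2\max\{|H_0|^2,|H_1|^2\}$. At high SNR, the power in the weaker path is therefore wasted. This suggests using the paths in turn and concentrating the power of each in its own interval. We will see that their SNRs then add. If the source spends a fraction $s$ of its energy on the relayed path, the best sum is
\begin{equation}
G\triangleq\max_{0\le s\le1}\left\{a(1-s)+\frac{bcs}{b+cs}\right\}.\label{Eqn:G}
\end{equation}
The objective is concave, with derivative $-a+b^2c/(b+cs)^2$. This vanishes when $b/(b+cs)=\sqrt{a/c}$, and so
\begin{equation}
G=\begin{cases}
a,&\sqrt{a/c}\ge1,\\[2pt]
a+b\big(1-\sqrt{a/c}\big)^2,&\frac b{b+c}\le\sqrt{a/c}\le1,\\[2pt]
\frac{bc}{b+c},&\sqrt{a/c}\le\frac b{b+c}.
\end{cases}\label{Eqn:Gcases}
\end{equation}
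To treat the three cases together, define
\begin{equation}
u\triangleq\max\left\{\sqrt{\frac ac},\frac b{b+c}\right\},\quad v\triangleq\max\{1-u,0\}.\label{Eqn:uv}
\end{equation}
Then
\begin{equation}
G=cu^2+bv^2,\qquad a\le cu^2,\qquad u+v\ge1.\label{Eqn:Dual}
\end{equation}
Each of $G$, $S^+$, $S^0$ and $S_{DF}(\rho)$ is homogeneous of degree one in $(a,b,c)$.

Let $s$ attain (\ref{Eqn:G}), and define the duty cycle $t\in[0,1]$ by
\begin{equation}
tG=\frac{bcs}{b+cs},\quad\text{so that}\quad(1-t)G=a(1-s).\label{Eqn:t}
\end{equation}
The scheme uses frames of $L+1$ slots. With $\ell=\lfloor(1-t)L\rfloor$ and $m=\lfloor tL\rfloor$, each frame has the following two intervals, one of which is absent if $t\in\{0,1\}$.
\begin{itemize}
\item \emph{Off.} In slots $1,\dots,\ell$, the source uses power $(1-s)/(1-t)$.
\item \emph{On.} In slots $\ell+1,\dots,\ell+m$, the source uses power $s/t$. The relay forwards each of these $m$ received samples one slot later with gain $d=(t+cs)^{-1/2}$, hence with power $1/t$.
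\end{itemize}
Both nodes are silent otherwise. Each spends energy at most $L$ per frame, and neither uses $\theta$.

\begin{theorem}\label{Thm:Ach}
For all $a,b,c>0$, the on--off scheme gives
\begin{equation}
C_{AF}\ge\log_2\left(G+\tfrac34\right).\label{Eqn:Lower}
\end{equation}
Moreover, $C^+-C_{AF}<\log_2\frac{25}9$ and $C^0-C_{AF}<2\log_2\varphi$.
\end{theorem}

To prove (\ref{Eqn:Lower}), let each of the $\ell+m$ source slots carry its own point-to-point codeword, running across many frames. By (\ref{Eqn:t}), every off slot is a Gaussian channel with SNR $G$. The on slots are decoded backward, in the manner of \cite{WM85}. The codeword of slot $i$ is decoded from the outputs in slot $i+1$. The direct signal in those outputs is zero if $i=\ell+m$, and otherwise it has already been decoded and is subtracted. What remains is a Gaussian channel with SNR
\begin{align*}
\frac{bd^2cs/t}{1+bd^2}&=\frac{bcs}{t(t+b+cs)}\\
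&=G-\frac{bcs}{(b+cs)(t+b+cs)}>G-\frac14 .
\end{align*}
For fixed $L$, a union bound over the first incorrectly decoded codeword shows that the error probability vanishes. Letting $L\to\infty$ yields (\ref{Eqn:Lower}).

Both $25/9$ and $\varphi^2$ exceed $4/3$. The other two claims therefore follow from (\ref{Eqn:Lower}) once we show that
\begin{equation}
S^+\le\tfrac{25}9\,G\qquad\text{and}\qquad S^0\le\varphi^2G.\label{Eqn:Ratios}
\end{equation}

\subsection{The case of $c\le a$}
Here $G=a$, and $S^0\le S^+\le a+c\le2G$.

\subsection{The case of $a<c$}
Here $0<u<1$ and $u+v=1$. By homogeneity we may take $c=1$, so that $a\le u^2$ and $G=u^2+bv^2$. If $\rho$ attains (\ref{Eqn:Splus}), then
\begin{align}
S^+&\le(1-\rho^2)(1+u^2),\label{Eqn:Cut1}\\
S^+&\le u^2+b+2\rho u\sqrt b\le u^2+b+\frac{\rho^2u^2}{v^2}+bv^2.\label{Eqn:Cut2}
\end{align}
Multiply (\ref{Eqn:Cut1}) by $u^2/(1+u^2)$ and (\ref{Eqn:Cut2}) by $v^2$, and add. The terms in $\rho$ cancel, leaving
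\[
\left(\frac{u^2}{1+u^2}+v^2\right)S^+\le(1+v^2)(u^2+bv^2).
\]
Since $u+v=1$, we have $u^2+v^2+u^2v^2=(1-uv)^2$ and $uv\le1/4$. Hence
\begin{equation}
\frac{S^+}G\le\frac{(1+u^2)(1+v^2)}{u^2+v^2+u^2v^2}=1+\frac1{(1-uv)^2}\le\frac{25}9 .
\end{equation}

For the noncoherent bound, let $\beta=\min\{b,1\}$. Then
\begin{equation}
\frac{S^0}G\le\frac{u^2+\beta}{u^2+\beta v^2}\le\frac{u^2+(u+v)^2}{u^2+v^2}\le\varphi^2 .
\end{equation}
The second step holds because the fraction increases with $\beta$. The third holds because $\varphi^2$ is the larger eigenvalue of $\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$. This establishes (\ref{Eqn:Ratios}) and completes the proof of Theorem \ref{Thm:Ach}.

\section{High-SNR Optimality of On--Off AF: Converse for Phase-Blind Linear Relays}\label{Sec:Conv}
A general relay matrix need not be normal and need not commute with the input covariance, so (\ref{Eqn:Vector}) does not split into scalar channels. We get around this in two steps. A suitable weighted sum of the two power constraints turns the direct and relayed paths into contractions, that is, matrices of operator norm at most one. The maximum principle then replaces these by unitary matrices, for which the average over $\theta$ can be computed exactly.

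For $g>0$, let
\begin{align}
U(g)&\triangleq\frac1{2\pi}\int_0^{2\pi}\log_2\big(e+g|1+e^{j\theta}|^2\big)\,d\theta\nonumber\\
&=2\log_2\frac{\sqrt e+\sqrt{e+4g}}2 .\label{Eqn:U}
\end{align}
The evaluation uses the standard integral
\begin{equation}
\frac1{2\pi}\int_0^{2\pi}\!\ln(\mu+\nu\cos\theta)\,d\theta=\ln\frac{\mu+\sqrt{\mu^2-\nu^2}}2\label{Eqn:Integral}
\end{equation}
for $\mu>|\nu|$.

\begin{theorem}\label{Thm:Conv}
If one sequence of linear relays, causal or not, supports $R$ at every $\theta$, then $R\le U(G)$. Consequently, for all $a,b,c>0$,
\begin{align}
\log_2\left(G+\tfrac34\right)&\le C_{AF}\le C_{BM}\le C_{PB}\nonumber\\
&\le\log_2G+\sqrt{e/G}\,\log_2e .\label{Eqn:Sandwich}
\end{align}
In particular, all three rates equal $\log_2G+O(G^{-1/2})$ as $G\to\infty$, uniformly in the channel parameters.
\end{theorem}

The proof uses two lemmas. The first removes the input covariance.

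\begin{lemma}\label{Lem:Water}
Let $M$ and $Q\succeq0$ be $n\times n$ matrices, and suppose that $\tr Q\le ng$ for some $g>0$. Then
\[
\det(I+MQM^\dag)\le\det(eI+gM^\dag M).
\]
\end{lemma}
\begin{IEEEproof}
Let $x_i$ be the eigenvalues of $M^\dag M$, and let $q_i$ be the diagonal entries of $Q$ in a corresponding orthonormal eigenbasis. By Hadamard's inequality, the left side is at most $\prod_i(1+x_iq_i)$. Since $e^y\ge1$ and $e^{y-1}\ge y$ for $y\ge0$,
\[
1+x_iq_i\le e^{q_i/g-1}(e+gx_i).
\]
Take the product over $i$ and use $\sum_iq_i\le ng$.
\end{IEEEproof}

The second lemma applies the classical fact that a continuous plurisubharmonic function on the contractions is maximized at a unitary matrix. We give the argument in full.

\begin{lemma}\label{Lem:Max}
Let $A$ and $B$ be $n\times n$ contractions, and let $M_\theta=e^{j\theta}A+B$. For every $g>0$,
\begin{equation}
\frac1{2\pi}\int_0^{2\pi}\log_2\det\big(eI+gM_\theta^\dag M_\theta\big)\,d\theta\le nU(g).\label{Eqn:Max}
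\end{equation}
\end{lemma}
\begin{IEEEproof}
Denote the left side by $\Phi(A,B)$. Write $A=V_1\diag(\sigma_1,\dots,\sigma_n)V_2$ with $V_1,V_2$ unitary and $0\le\sigma_i\le1$. Let $A(\zeta)$ be the result of replacing $\sigma_1$ by a complex variable $\zeta$.

Fix $\theta$ and use $A(\zeta)$ in $M_\theta$. By the Cauchy--Binet formula, the determinant in (\ref{Eqn:Max}) equals $\|f(\zeta)\|^2$, where the vector $f(\zeta)$ lists the $n\times n$ minors of
\[
\begin{bmatrix}\sqrt e\,I\\ \sqrt g\,M_\theta\end{bmatrix}.
\]
These minors are polynomials in $\zeta$, and one of them is the constant $e^{n/2}$. Thus $\ln\|f\|^2$ is smooth, and its Laplacian in $\zeta$ is
\[
4\,\frac{\|f\|^2\|f'\|^2-|f^\dag f'|^2}{\|f\|^4}\ge0 .
\]
Integrating over $\theta$ shows that $\Phi(A(\zeta),B)$ is subharmonic in $\zeta$. By the maximum principle \cite{Ran95}, its value at some $\zeta$ with $|\zeta|=1$ is at least its value at $\sigma_1$.

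Make this replacement, repeat it for $\sigma_2,\dots,\sigma_n$, and then do the same for $B$. The value of $\Phi$ never decreases, and at the end both matrices are unitary. For unitary $A$ and $B$, let $e^{j\omega_i}$ be the eigenvalues of $A^\dag B$. Since $M_\theta=A(e^{j\theta}I+A^\dag B)$,
\[
\det\big(eI+gM_\theta^\dag M_\theta\big)=\prod_{i=1}^n\big(e+g|e^{j\theta}+e^{j\omega_i}|^2\big).
\]
Each factor contributes exactly $U(g)$ to $\Phi$, whatever $\omega_i$ is.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{Thm:Conv}]
Fix $n$ and the relay matrix. With $u,v$ from (\ref{Eqn:uv}), define
\begin{align}
\Lambda&\triangleq c\,(u^2I+v^2K^\dag K),\label{Eqn:Lambda}\\
A&\triangleq\sqrt a\,N^{-1/2}\Lambda^{-1/2},\quad B\triangleq\sqrt c\,N^{-1/2}K\Lambda^{-1/2}.\label{Eqn:AB}
\end{align}
None of these matrices depends on $\theta$. Since $N\succeq I$ and $\Lambda\succeq cu^2I\succeq aI$, the matrix $A$ is a contraction. A singular value decomposition of $K$, with singular values $\kappa_i$, shows that the singular values of $B$ are
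\[
\frac{\kappa_i}{\sqrt{(\kappa_i^2+1)(u^2+v^2\kappa_i^2)}} .
\]
By the Cauchy--Schwarz inequality and (\ref{Eqn:Dual}), the denominator is at least $\kappa_i(u+v)\ge\kappa_i$. Hence $B$ is also a contraction.

Now fix $\theta$ and any code satisfying (\ref{Eqn:Power}). Multiplying (\ref{Eqn:Vector}) by $N^{-1/2}$ gives
\[
N^{-1/2}\mathbf Y_3=M_\theta\,\Lambda^{1/2}\mathbf X_1+\mathbf Z,
\]
where $M_\theta=e^{j\theta}A+B$ and $\mathbf Z\sim\mathcal{CN}(0,I)$ is independent of $\mathbf X_1$. The new input has second moment $Q=\Lambda^{1/2}\Sigma\Lambda^{1/2}$. By (\ref{Eqn:Power}) and (\ref{Eqn:Dual}),
\[
\tr Q=cu^2\tr\Sigma+bv^2\tr(cD\Sigma D^\dag)\le nG .
\]
The Gaussian maximum-entropy bound and Lemma \ref{Lem:Water} now give
\begin{align}
I(\mathbf X_1;\mathbf Y_3)&\le\log_2\det\big(I+M_\theta QM_\theta^\dag\big)\nonumber\\
&\le\log_2\det\big(eI+GM_\theta^\dag M_\theta\big)\triangleq F_n(\theta).\label{Eqn:Fn}
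\end{align}
The function $F_n$ is positive and continuous, and it does not depend on the code. By Fano's inequality, $R\le\liminf_nF_n(\theta)/n$ at every $\theta$. Fatou's lemma and Lemma \ref{Lem:Max} yield
\begin{equation}
R\le\liminf_{n\to\infty}\frac1{2\pi n}\int_0^{2\pi}F_n(\theta)\,d\theta\le U(G).\label{Eqn:Fatou}
\end{equation}
Finally, (\ref{Eqn:U}) can be written as
\[
U(G)=\log_2G+2\log_2e\cdot\sinh^{-1}\!\big(\tfrac12\sqrt{e/G}\big),
\]
and $\sinh^{-1}y\le y$ for $y\ge0$. Together with Lemma \ref{Lem:Gauge} and Theorem \ref{Thm:Ach}, this proves (\ref{Eqn:Sandwich}).
\end{IEEEproof}

\begin{remark}
Some restriction on the linear relay is needed for the upper bound. Take $a=c=\lambda\ge5$ and $b=6\lambda$, so that $G=\lambda$. The relay
\[
X_{2,i}=e^{j\theta}\,(2Y_{2,i-1}-Y_{2,i-2})/\sqrt b
\]
is neither phase-blind nor block-Markov. With a white input, its power is $5(\lambda+1)/b\le1$. After noise whitening, the rate formula for intersymbol interference channels \cite{HM88} gives the rate
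\[
\frac1{2\pi}\int_0^{2\pi}\log_2\left(1+\lambda\frac{|1+2e^{jw}-e^{2jw}|^2}{6-4\cos w}\right)dw .
\]
By Jensen's formula and (\ref{Eqn:Integral}), this exceeds $\log_2G+\log_2\frac{3+2\sqrt2}{3+\sqrt5}>\log_2G+0.15$. Our lower bounds on the gap make no claim about such relays.
\end{remark}

\section{Tightness of the Gaps: Worst-Case Channels}\label{Sec:Gaps}
By Theorem \ref{Thm:Conv}, it now suffices to find ratios $a:b:c$ for which $G$ is small relative to the benchmark, and then to raise the SNR. All suprema below are over $a,b,c>0$.

\begin{theorem}\label{Thm:Gaps}
Let $C_{\rm lin}$ be any one of $C_{AF}$, $C_{BM}$ and $C_{PB}$. Then
\begin{gather}
\sup\,(C^+-C_{\rm lin})=\log_2\tfrac{25}9,\label{Eqn:Gap1}\\
\sup\,(C^0-C_{\rm lin})=2\log_2\varphi,\label{Eqn:Gap2}\\
2\log_2\varphi\le\sup\,(C-C_{\rm lin})\le\log_2\tfrac{25}9 .\label{Eqn:Gap3}
\end{gather}
For fixed-gain AF,
\begin{equation}
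\sup\,(C^+-C_{FG})=\sup\,(C-C_{FG})=2.\label{Eqn:Gap4}
\end{equation}
\end{theorem}

The upper bounds in (\ref{Eqn:Gap1})--(\ref{Eqn:Gap3}) follow from Theorem \ref{Thm:Ach} and Lemma \ref{Lem:Gauge}. The upper bound in (\ref{Eqn:Gap4}) is the result of \cite[Sec.~IV]{CCL10} that the gain $0$ when $a>c$, and $(1+c)^{-1/2}$ otherwise, achieves at least $C^+-2$. We prove the lower bounds in turn, letting $\lambda\to\infty$ in each case.

\subsection{The case of the cut-set bounds}
Take
\[
(a,b,c)=\lambda\,(29,\,64,\,116).
\]
Then $u=v=1/2$ and $G=45\lambda$. At $\rho^2=4/29$, both terms in (\ref{Eqn:Splus}) equal $125\lambda$. By (\ref{Eqn:Sandwich}),
\[
C^+-C_{\rm lin}\ge\log_2\frac{125\lambda}{45\lambda}-o(1),
\]
which proves (\ref{Eqn:Gap1}).

Next take $(a,b,c)=\lambda(1,\varphi^2,\varphi^2)$. Then $u=\varphi^{-1}$, $v=\varphi^{-2}$ and $G=\lambda(1+\varphi^{-2})$. Since $S^0=\lambda(1+\varphi^2)=\varphi^2G$, we obtain (\ref{Eqn:Gap2}) in the same way.

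\subsection{The case of the capacity}
Take
\[
(a,b,c)=\lambda\left(\varphi^{-4},\,\tfrac1{2\varphi},\,1\right),\qquad\rho^2=\tfrac1{2\varphi}.
\]
Since $b/(b+c)<1/4<\varphi^{-2}$, we have $u=\varphi^{-2}$ and $v=\varphi^{-1}$. Also $b/\lambda=\rho^2=(1-u)/2$. The first term in (\ref{Eqn:DF}) is $\lambda(1+u)/2$. The second is
\[
\lambda\left(u^2+\tfrac{1-u}2+u(1-u)\right)=\lambda\,\tfrac{1+u}2 .
\]
On the other hand, $v^2=u$ gives
\[
G=\lambda\left(u^2+\tfrac{1-u}2\,u\right)=u\cdot\lambda\,\tfrac{1+u}2 .
\]
Thus $S_{DF}(\rho)=\varphi^2G$ and $C-C_{\rm lin}\ge2\log_2\varphi-o(1)$, which proves (\ref{Eqn:Gap3}).

A loss of more than one bit remains even if DF is also denied the phase. For $(a,b,c)=\lambda(4,12,16)$, we have $G=7\lambda$ and $S_{DF}(0)=16\lambda$. On these channels, DF with independent inputs exceeds $C_{\rm lin}$ by an amount tending to $\log_2(16/7)\approx1.193$ bits.

\subsection{The case of a fixed gain}
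It is observed in \cite{CCL10} that, at full gain and with a white input, the gap to $C^+$ can approach $2$. Here the gain and the code are arbitrary. We claim that
\begin{equation}
C_{FG}\le U(\max\{a,b\}).\label{Eqn:FG}
\end{equation}

Let the gain at block length $n$ be $d$. By (\ref{Eqn:Power}), $\mathbb E|Y_{3,n}|^2\le3(an+bn+1)$. The last output therefore adds at most $h(Y_{3,n})-h(Z_{3,n})=O(\log n)$ to the mutual information. The first $n-1$ outputs obey (\ref{Eqn:Vector}) in dimension $n-1$, with $\|K\|^2\le b|d|^2$.

In this dimension, define $A$ and $B$ by (\ref{Eqn:AB}), but replace (\ref{Eqn:Lambda}) with $\Lambda=\max\{a,bc|d|^2\}I$. Both matrices are again contractions. Let $\Sigma'$ be the second moment of the first $n-1$ inputs. By (\ref{Eqn:Power}), $\tr\Sigma'\le n$ and $c|d|^2\tr\Sigma'\le n$, so
\[
\tr(\Lambda\Sigma')\le n\max\{a,b\}.
\]
Hence (\ref{Eqn:Fn}) holds for the first $n-1$ outputs with $\frac n{n-1}\max\{a,b\}$ in place of $G$. By Lemma \ref{Lem:Gauge}, a rate supported at one phase is supported at all phases, and the averaging step (\ref{Eqn:Fatou}) gives (\ref{Eqn:FG}).

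Now take $(a,b,c)=(\lambda,\lambda,\lambda^2)$ and $\rho^2=1-4/\lambda$. Then $S_{DF}(\rho)=2\lambda(1+\rho)$, so $C\ge\log_2(4\lambda)-o(1)$. By (\ref{Eqn:FG}), $C_{FG}\le\log_2\lambda+o(1)$. This proves (\ref{Eqn:Gap4}) and completes the proof of Theorem \ref{Thm:Gaps}.

\end{document}
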